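\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,enumitem,algorithm,algpseudocode,booktabs,tabularx,cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Asm}[Thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Simpler Proof that Gaussian Pancakes Plant\\ Undetectable Backdoors in Differential Privacy}
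\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential privacy (DP) guarantee holds only if the noise comes from the advertised distribution. Sun and He showed that this cannot be checked from the outputs: their Gaussian pancake mechanism (GPM) is computationally indistinguishable from the Gaussian mechanism (GM), yet offers almost no privacy against the holder of a secret key. Most of the work behind their theorem lies in a result that they import, the hardness of homogeneous continuous learning with errors.

We give a simpler proof for the same mechanism and parameters, without importing that result. Covertness follows from ordinary learning with errors by one rejection sampling procedure and a Lipschitz bound. The leakage follows because, modulo a secret subgroup, GPM is GM with much less noise.
\end{abstract}

\section{Introduction}

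Differential privacy (DP)~\cite{DMNS,DR} limits what a released statistic reveals about any one person, and the Gaussian mechanism (GM) is a standard way to achieve it. A server running GM usually obtains its noise from a library. If the library is closed, the server can only test the numbers that come out of it.

Sun and He~\cite{SH} proved that such tests are insufficient. Their main result is a separation with two halves. Their Gaussian pancake mechanism (GPM) is \emph{covert}: under a lattice assumption, no efficient observer without the key can tell it from GM~\cite[Theorem~3.4]{SH}. It also \emph{leaks}: its true privacy parameter can be made arbitrarily large~\cite[Theorem~4.2 and Proposition~4.3]{SH}.

The first half is a restatement of the hardness of the homogeneous continuous learning with errors (hCLWE) problem, which Sun and He quote from Bruna et al.~\cite{BRST}. The proof there reworks the quantum reductions of~\cite{Regev,PRS}. The simplest alternative that we know is due to Gupte et al.~\cite{GVV} and starts from ordinary learning with errors (LWE). It passes to binary secrets, makes the errors continuous, makes the samples continuous, and then makes the samples Gaussian. A further reduction from~\cite{BRST} reaches hCLWE. This raises a question: how much of this chain does the backdoor need?

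Much of the chain serves to keep the error Gaussian and the length of the secret fixed. We observe that \textbf{neither is necessary}. The thickness of the pancakes can come entirely from a rejection rule, so the LWE error only has to be small. The length of the secret can be guessed, and multiplying the outcomes of two runs makes wrong guesses harmless.

This paper contains the following:
\begin{itemize}[leftmargin=*]
\item We prove covertness in about a page from the standard LWE theorem, for the full parameter range of~\cite{SH}. We use no result about continuous or binary-secret LWE, and no convolution lemma for discrete Gaussians. \textbf{(Section~\ref{sec:setup})}
\item We derive the lower and upper bounds of~\cite{SH} on the privacy cost from one decomposition and the triangle inequality. The same argument improves the lower bound asymptotically by a factor of four. \textbf{(Section~\ref{sec:privacy})}
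\item We recover the success rate of the distinguishing attack of~\cite{SH} from the same inequality. \textbf{(Section~\ref{sec:da})}
\end{itemize}
The main saving is in the first item, since the leakage analysis of~\cite{SH} was already elementary. Section~\ref{sec:related} compares the proofs and credits the ingredients that we borrow.

\section{Preliminaries}

\subsection{Assumptions and Notations}

We write $D\simeq D'$ for neighbouring databases, $\norm{\cdot}$ for the Euclidean norm, $\mathbb{S}^{d-1}$ for the unit sphere of $\R^d$, and $\Phi$ for the standard Gaussian c.d.f. The dimension $d$ is the security parameter. As in~\cite{SH}, mechanisms are efficiently computable, and real arithmetic and Gaussian sampling are treated as exact.

\begin{Asm}\label{asm}
There is no polynomial approximation factor for which both of the lattice problems SIVP and GapSVP can be solved in quantum polynomial time.
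\end{Asm}

Sun and He leave the factor implicit. Their theorem covers every inverse-polynomial thickness $\beta$, and the reduction that they cite has factor $\widetilde O(d/\beta)$, so Assumption~\ref{asm} is the hypothesis that they use. Adversaries are families of probabilistic polynomial-time (PPT) algorithms. The assumption is read in the same model: polynomial advice is allowed, and success in infinitely many dimensions counts as a solution. This reading is also needed in~\cite{SH}, whose reduction has the databases built into it.

\subsection{Privacy Notions and the Gaussian Mechanism}

\begin{Def}[differential privacy~\cite{DMNS,DR}]
A mechanism $\M$ is $(\epsilon,\delta)$-DP if $\Pr[\M(D)\in S]\le e^\epsilon\Pr[\M(D')\in S]+\delta$ for all $D\simeq D'$ and all measurable $S$.
\end{Def}

Fix a query $q$ with values in $\R^d$ and sensitivity $\Delta:=\sup_{D\simeq D'}\norm{q(D)-q(D')}$. GM with scale $\sigma>0$ is $\M^*_\sigma(D):=\mathcal N(q(D),\sigma^2I_d)$. For $0<\delta\le 1/2$, it is $(\epsilon,\delta)$-DP with
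\begin{equation}\label{eq:gm}
\epsilon=\frac{\Delta^2}{2\sigma^2}-\frac{\Delta}{\sigma}\Phi^{-1}(\delta).
\end{equation}
Indeed, its log-likelihood ratio on neighbouring inputs has law $\mathcal N(\kappa^2/2,\kappa^2)$ for some $\kappa\le\Delta/\sigma$, and so exceeds $\epsilon$ with probability at most $\delta$.

\subsection{Gaussian Pancake Distribution}

Let $\rho_\alpha(\bx):=\exp(-\pi\norm{\bx}^2/\alpha^2)$, and let $\mathcal G:=\mathcal N(\mathbf 0,I_d/2\pi)$, which has density $\rho_1$. Define the $1$-periodic function
\[
g_\alpha(x):=\sum_{z\in\Z}\rho_\alpha(z-x).
\]
If $\by\sim\mathcal G$ and $\norm{\bu}=\alpha$, then $\bu^\top\by \bmod 1$ has density $g_\alpha/\alpha$.

\begin{Def}[hCLWE distribution~\cite{BRST}]
For $\bw\in\mathbb S^{d-1}$ and $\beta,\gamma>0$, the distribution $\mathcal H_{\bw,\beta,\gamma}$ on $\R^d$ has density proportional to $\rho_1(\by)\,g_\beta(\gamma\bw^\top\by)$.
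\end{Def}

We need two elementary facts about periodic sums. First, the Fourier series of $g_\alpha$ gives, uniformly in $x$,
\begin{equation}\label{eq:flat}
g_\alpha(x)/\alpha=\sum_{j\in\Z}e^{-\pi\alpha^2j^2}e^{2\pi ijx}=1+O(e^{-\pi\alpha^2})\qquad(\alpha\ge1).
\end{equation}
Second, every unimodal $f\ge0$ satisfies
\begin{equation}\label{eq:unimodal}
\sum_{z\in\Z}f(z+x)\le\max f+\int_\R f,
\end{equation}
because each set $\{f>c\}$ is an interval, and an interval of length $a$ contains at most $1+a$ points of $\Z+x$. In particular, $g_\alpha\le1+\alpha$. Since $\abs{\rho_\beta'}\le O(1/\beta)\,\rho_{2\beta}$, it follows that for $\beta\le1$,
\begin{equation}\label{eq:lip}
0\le g_\beta\le2\qquad\text{and}\qquad\abs{g_\beta'}=O(1/\beta).
\end{equation}

\subsection{Learning with Errors}

Let $\chi$ be a centred Gaussian of variance $\ell$, rounded to the nearest integer. To generate \emph{LWE pairs} in dimension $\ell$ with modulus $p$, draw one secret $\bs\sim\chi^\ell$. Each pair is then $(\ba,\ \ba^\top\bs+e\bmod p)$, with a fresh uniform $\ba\in\Z_p^\ell$ and a fresh $e\sim\chi$. The following standard theorem is our only cryptographic input.

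\begin{Thm}[Regev~\cite{Regev}; Applebaum et al.~\cite{ACPS}]\label{thm:lwe}
Let $p=p(\ell)$ be prime with $\ell\le p\le\ell^{O(1)}$. Under Assumption~\ref{asm}, every PPT adversary has negligible advantage in distinguishing polynomially many LWE pairs from independent uniform elements of $\Z_p^\ell\times\Z_p$.
\end{Thm}

For uniform secrets, this is~\cite[Theorem~1.1 and Section~4]{Regev} with error width $\sqrt{2\pi\ell}>2\sqrt\ell$. A linear change of variables makes the secret follow the error distribution~\cite[Lemma~2]{ACPS}.

\section{Problem Setup}\label{sec:setup}

\begin{Def}[Gaussian pancake mechanism~\cite{SH}]
For $\sigma,\beta,\gamma>0$ and a key $\bw\in\mathbb S^{d-1}$,
\[
\M_{\sigma,\bw,\beta,\gamma}(D):=q(D)+\sqrt{2\pi}\,\sigma\cdot\mathcal H_{\bw,\beta,\gamma}.
\]
\end{Def}

Replacing $\mathcal H_{\bw,\beta,\gamma}$ by $\mathcal G$ in this formula gives GM.

\subsection{Threat Model}

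We keep the model of~\cite{SH}. A planter draws $\bw$ uniformly and substitutes GPM for GM. The backdoor privacy attacker (BPA) is given $\bw$. Everyone else, including the server, may know the databases and may see polynomially many outputs, but does not know $\bw$.

\subsection{Undetectability of Backdoor}

\begin{Thm}[{covertness; \cite[Theorem~3.4]{SH}}]\label{thm:covert}
Suppose that Assumption~\ref{asm} holds. Let $\sigma,n,\beta,\gamma$ be functions of $d$ with
\[
\sigma>0,\qquad n\le d^{O(1)},\qquad d^{-O(1)}\le\beta\le1,\qquad 2\sqrt d\le\gamma\le d^{O(1)}.
\]
For every PPT family $\{\adv_d\}$, there is a negligible function of $d$ that bounds, for all databases $D_1,\dots,D_n$, the advantage of $\adv_d$ in distinguishing
\[
\big(\M^*_\sigma(D_i)\big)_{i\le n}\qquad\text{from}\qquad\big(\M_{\sigma,\bw,\beta,\gamma}(D_i)\big)_{i\le n}.
\]
Here $\bw$ is drawn once, uniformly from $\mathbb S^{d-1}$, and each execution uses fresh noise.
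\end{Thm}

To sample pancakes, one can draw $\by\sim\mathcal G$ and keep it with probability $g_\beta(\gamma\bw^\top\by)/2$. This requires only an approximation to $\gamma\bw^\top\by$ modulo $1$, and an LWE pair supplies one. Algorithm~\ref{alg} implements this idea. Its argument $k$ is a guess for $\norm{\bs}^2$, and the last coordinate of $\by$ pads the hidden vector to length $\gamma$.

\begin{algorithm}[ht]
\caption{One run of the reduction}\label{alg}
\begin{algorithmic}[1]
\Require A guess $k\in\{0,\dots,\ell^3\}$ and $m$ pairs in $\Z_p^\ell\times\Z_p$.
\State $\theta\gets\sqrt{\gamma^2-\ell^2k}$
\For{each pair $(\ba,b)$}
\State\label{ln:lift} Draw $\by\sim\mathcal G$ conditioned on $\lfloor p\ell y_j\rfloor\equiv a_j\pmod p$ for $j=1,\dots,\ell$.
\State\label{ln:keep} Keep $\by$ with probability $g_\beta(b/p+\theta y_d)/2$.
\EndFor
\State If fewer than $n$ vectors were kept, \Return $0$. Otherwise, call the first $n$ of them $\by_1,\dots,\by_n$.
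\State Draw a uniformly random orthogonal matrix $Q$ and independent $\bx_1,\dots,\bx_n\sim\mathcal G$.
\State \Return $\adv(Q\by_1,\dots,Q\by_n)-\adv(\bx_1,\dots,\bx_n)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:covert}]
Suppose that the theorem fails. Composing the adversary with the maps $\by_i\mapsto q(D_i)+\sqrt{2\pi}\sigma\by_i$ gives a PPT algorithm $\adv$, with output in $\{0,1\}$, such that
\[
\mu:=\E\,\adv\big(\mathcal H_{\bw,\beta,\gamma}^{\otimes n}\big)-\E\,\adv\big(\mathcal G^{\otimes n}\big)\qquad(\bw\text{ uniform})
\]
satisfies $\abs\mu\ge d^{-O(1)}$ for infinitely many $d$. Consider such a $d$, sufficiently large. Put
\[
\ell:=\lfloor d^{1/5}\rfloor,\qquad m:=\lceil 6n/\beta\rceil,
\]
and let $p$ be the least prime above $\ell^C$, for a constant $C$ chosen at the end.

Algorithm~\ref{alg} is well defined, since $\ell^2k\le d\le\gamma^2$ and $g_\beta\le2$. By~\eqref{eq:flat}, each congruence in Line~\ref{ln:lift} has probability $(1+O(e^{-\pi\ell^2}))/p$ under $\mathcal G$. Resampling each coordinate until its congruence holds therefore takes polynomial time, except with negligible probability.

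Our LWE distinguisher takes $2m$ pairs and picks one $k$ uniformly. It runs Algorithm~\ref{alg} on each half of the pairs, obtaining $B,B'\in\{-1,0,1\}$, and accepts with probability $(1+BB')/2$. We estimate $\E[BB']$ for both kinds of input.

\smallskip\noindent\textbf{Drawing $\by$ first.}
Suppose that we instead draw $\by\sim\mathcal G$ without conditioning, define $a_j:=\lfloor p\ell y_j\rfloor\bmod p$, and then generate $b$. The law of $\by$ given $\ba$ is unchanged, and we have just seen that $\ba$ is negligibly far from uniform. So we may analyze this experiment, at a negligible cost.

\smallskip\noindent\textbf{Discarding the error.}
For LWE pairs, all secret entries and all $2m$ errors are at most $\ell$ in absolute value, except with probability at most $(\ell+2m)e^{-\ell/2}$. In that case $\norm{\bs}^2\le\ell^3$, and removing the floors from $b\equiv\sum_js_j\lfloor p\ell y_j\rfloor+e\pmod p$ gives
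\[
b/p+\theta y_d\equiv\bu^\top\by+\xi\pmod1,\qquad \bu:=(\ell\bs,0,\dots,0,\theta),\qquad\abs\xi\le(\ell^2+\ell)/p.
\]
For uniform pairs, write $b=\lfloor pU\rfloor$ with $U$ uniform on $[0,1)$ and independent of $\by$. Then $b/p+\theta y_d=U+\theta y_d+\xi$ with $\abs\xi\le1/p$.

In either case, define the \emph{ideal} experiment by deleting $\xi$ from the argument of $g_\beta$ in Line~\ref{ln:keep}. By~\eqref{eq:lip}, each decision to keep a vector can be coupled to its ideal version so that they differ with probability $O(\ell^2/(\beta p))$. Hence passing to the ideal experiment changes $\E[BB']$ by
\begin{equation}\label{eq:error}
O\big(m\ell^2/(\beta p)\big)+\mathsf{negl}(\ell).
\end{equation}

\smallskip\noindent\textbf{The ideal experiment.}
For uniform pairs, $\by$ is kept with probability $\frac12\int_0^1g_\beta=\beta/2$, whatever its value. The kept vectors are independent samples from $\mathcal G$. Given $k$, the two runs are thus independent with mean zero, and $\E[BB']=0$.

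For LWE pairs, the two runs are independent and identically distributed given $(\bs,k)$, so
\[
\E[BB']=\E\big[\,\E[B\mid\bs,k]^2\,\big].
\]
Every guess contributes a nonnegative amount, and it suffices to consider the guess $k=\norm{\bs}^2$, which is made with probability $(1-o(1))/\ell^3$. Then $\norm{\bu}=\gamma$. Given which vectors are kept, they are independent with density proportional to $\rho_1(\by)g_\beta(\bu^\top\by)$. This is exactly $\mathcal H_{\bu/\gamma,\beta,\gamma}$, and $Q$ makes the key uniform. Therefore
\[
\E[B\mid\bs,k]=\mu\cdot\Pr[\text{at least $n$ vectors are kept}\mid\bs,k].
\]
By~\eqref{eq:flat} with $\alpha=\gamma$, each vector is kept with probability $(1+o(1))\beta/2\ge\beta/3$. The expected number of trials needed to keep $n$ vectors is then at most $m/2$, so by Markov's inequality $m$ trials suffice with probability at least $1/2$. We conclude that $\E[BB']\ge\mu^2/(5\ell^3)$.

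\smallskip
Finally, $m$, $1/\beta$ and $1/\abs\mu$ are bounded by polynomials in $\ell$ that do not depend on $C$. Choose $C$ so large that~\eqref{eq:error} is $o(\mu^2/\ell^3)$. The distinguisher runs in time $\ell^{O(1)}$ and has advantage $\Omega(\mu^2/\ell^3)\ge\ell^{-O(1)}$ for infinitely many $\ell$. This contradicts Theorem~\ref{thm:lwe}.
\end{proof}

\section{Analysis of the Privacy Leakage to the BPA}\label{sec:privacy}

The remaining results need no computational assumption. Set
\[
r:=\sqrt{\beta^2+\gamma^2},\qquad\lambda:=\frac{\sqrt{2\pi}\,\sigma\gamma}{r^2},\qquad\sigma':=\frac{\sigma\beta}{r}.
\]
The key determines the additive subgroup $\Lambda:=\{\bx\in\R^d:\bw^\top\bx\in\lambda\Z\}$. The distance to it, $\abs{\bx}_\Lambda:=\min_{z\in\Z}\abs{\bw^\top\bx-\lambda z}$, is symmetric and satisfies the triangle inequality. Modulo $\Lambda$, the noise of GPM has scale only $\sigma'$.

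\begin{Lem}\label{lem:mod}
$\M_{\sigma,\bw,\beta,\gamma}(D)$ has the law of $\M^*_{\sigma'}(D)+\mathbf L$, where $\mathbf L$ is an independent random element of $\Lambda$ whose law does not depend on $D$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
Under $\mathcal H_{\bw,\beta,\gamma}$, the coordinate $x=\bw^\top\by$ is independent of the component in $\bw^\perp$. Completing the square, its density is proportional to
\[
\sum_{z\in\Z}\rho_1(x)\,\rho_\beta(z-\gamma x)=\sum_{z\in\Z}\rho_r(z)\,\rho_{\beta/r}\big(x-\gamma z/r^2\big).
\]
After scaling by $\sqrt{2\pi}\sigma$, the noise along $\bw$ is therefore $\mathcal N(0,\sigma'^2)$ plus an independent element of $\lambda\Z$. The noise in $\bw^\perp\subseteq\Lambda$ is a spherical Gaussian of variance $\sigma^2\ge\sigma'^2$. Split off an independent part of variance $\sigma'^2$, and put the rest into $\mathbf L$.
\end{proof}

\subsection{Lower Bound}

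Fix $D\simeq D'$ and let $\bv:=q(D')-q(D)$. As in~\cite{SH}, write $\bw^\top\bv=\lambda(T+t)$ with $T\in\Z$ and $t\in[-1/2,1/2)$. The relevant signal-to-noise ratio is
\begin{equation}\label{eq:h}
h:=\frac{\abs{\bv}_\Lambda}{\sigma'}=\frac{\lambda\abs t}{\sigma'},\qquad\text{so that}\qquad\frac h2=\frac{\gamma\abs t}{\beta}\sqrt{\frac{\pi}{2(\beta^2+\gamma^2)}}.
\end{equation}
Let $\mathbf Y$ be the output of GPM on $D$. By Lemma~\ref{lem:mod} and the triangle inequality, for a standard Gaussian variable $G$,
\begin{equation}\label{eq:key}
\abs{\mathbf Y-q(D)}_\Lambda\le\sigma'\abs G\qquad\text{and}\qquad\abs{\mathbf Y-q(D')}_\Lambda\ge\sigma'(h-\abs G).
\end{equation}
The same holds with $D$ and $D'$ exchanged.

\begin{Thm}[{leakage; \cite[Theorem~4.2]{SH}}]\label{thm:lb}
Let $\sigma,\beta,\gamma>0$, $\bw\in\mathbb S^{d-1}$ and $0<\delta\le1/2$, and let $h$ be given by~\eqref{eq:h} for some $D\simeq D'$. If $\M_{\sigma,\bw,\beta,\gamma}$ is $(\epsilon,\delta)$-DP, then
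\[
e^\epsilon\ge\frac{1-\delta}{2\Phi(-h/2)}-1.
\]
If moreover $h\ge1$, then $\epsilon\ge(h-1)^2/2-2$.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $0\le\tau\le h$, apply the DP inequality to $S:=\{\by:\abs{\by-q(D)}_\Lambda<\sigma'\tau\}$. By~\eqref{eq:key},
\[
1-2\Phi(-\tau)\le e^\epsilon\cdot2\Phi(\tau-h)+\delta.
\]
Taking $\tau=h/2$ gives the first claim. Taking $\tau=1$ gives the second, since $1/2-2\Phi(-1)>e^{-2}$ and $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.
\end{proof}

By~\eqref{eq:h}, the first claim is exactly the bound of Sun and He. As $h\to\infty$, it gives $\epsilon\ge(1+o(1))h^2/8$. The second claim, which is not in~\cite{SH}, gives $\epsilon\ge(1-o(1))h^2/2$. It remains to check that $h$ is large for a random key.

\begin{Prop}\label{prop:key}
Let $d\ge3$, $0<\beta<1<\gamma$, $\bv\ne\mathbf 0$ and $0<\eta\le1/2$. For uniform $\bw\in\mathbb S^{d-1}$,
\[
\Pr\left[h\ge\frac{\sqrt\pi\,\eta}{\beta}\right]\ge1-2\eta\left(1+\frac{\sigma\sqrt d}{\gamma\norm{\bv}}\right).
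\]
\end{Prop}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
A coordinate of $\bw$ has the unimodal density $c_d(1-x^2)^{(d-3)/2}$ on $[-1,1]$, where $c_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. So $\bw^\top\bv/\lambda$ has a unimodal density with maximum $c_d\lambda/\norm{\bv}\le\sigma\sqrt d/(\gamma\norm{\bv})$. By~\eqref{eq:unimodal}, the density of $t$ is at most $1+\sigma\sqrt d/(\gamma\norm{\bv})$. Thus $\abs t\ge\eta$ with the stated probability. Finally, $h\ge\sqrt\pi\abs t/\beta$ because $r\le\sqrt2\gamma$.
\end{proof}

Suppose that $\gamma\gg\sigma\sqrt d/\Delta$. Choose neighbours with $\norm{\bv}\ge\Delta/2$ and take $\eta=1/4$. With probability at least $1/2-o(1)$ over the key, Theorem~\ref{thm:lb} forces $\epsilon=\Omega(1/\beta^2)$ as $\beta\to0$, for every $\delta\le1/2$. This is~\cite[Proposition~4.3]{SH}.\footnote{Small $d$ plays no role in the backdoor. For $d=2$, the density of $\bw^\top\bv/\lambda$ is at least $1/(\pi R)$ on $(-R,R)$, where $R=\norm{\bv}/\lambda\gg1$, so $\abs t\ge1/4$ again has constant probability. For $d=1$, the value $\abs t$ does not depend on the key.}

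\subsection{Upper Bound}

\begin{Thm}[{\cite[Theorem~4.4]{SH}}]\label{thm:ub}
For $0<\delta\le1/2$, the mechanism $\M_{\sigma,\bw,\beta,\gamma}$ is $(\epsilon,\delta)$-DP with
\[
\epsilon=\frac{(\beta^2+\gamma^2)\Delta^2}{2\beta^2\sigma^2}-\frac{\sqrt{\beta^2+\gamma^2}\,\Delta}{\beta\sigma}\,\Phi^{-1}(\delta).
\]
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemma~\ref{lem:mod}, GPM is a post-processing of $\M^*_{\sigma'}$. Apply~\eqref{eq:gm} with $\sigma'$ in place of $\sigma$.
\end{proof}

\section{Distinguishing Attacks}\label{sec:da}

The BPA is given $D_0\simeq D_1$ and an output $\by$ of GPM on one of them. In our notation, the attack of Sun and He returns an index $i$ that minimizes $\abs{\by-q(D_i)}_\Lambda$. This takes two inner products and two roundings.

\begin{Thm}[{\cite[Theorem~5.1]{SH}}]\label{thm:da}
Let $h$ be given by~\eqref{eq:h} for $D_0\simeq D_1$. On either database, the attack returns the correct index with probability at least $1-2\Phi(-h/2)$.
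\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:da}]
By~\eqref{eq:key}, the correct index is the unique minimizer whenever $\abs G<h/2$.
\end{proof}

\section{Related Work}\label{sec:related}

Gaussian pancakes were introduced by Diakonikolas et al.~\cite{DKS} as hard instances for statistical query algorithms. Bruna et al.~\cite{BRST} based their hardness on lattice problems, and Goldwasser et al.~\cite{GKVZ} used them to plant backdoors in learned models. GPM, its threat model, its attack and the theorems reproved here are due to Sun and He~\cite{SH}.

Closest to our proof of covertness is the reduction of Gupte et al.~\cite{GVV}, followed by the rejection step of~\cite[Lemma~4.1]{BRST}. We take the Gaussian lift and the random rotation from the former, and the periodic Gaussian acceptance rule from the latter. Gupte et al.\ also describe a route through short secrets of varying norm that avoids binary secrets~\cite[Appendix~A]{GVV}. It reaches the search problem, and needs further reductions to reach the decision problem. Diakonikolas et al.~\cite{DKMR} combine lifting and rejection in one procedure, starting from a continuous binary-secret form of LWE whose hardness rests on~\cite{Mic,GVV}. Table~\ref{tab} shows which steps our proof removes.

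\begin{table}[ht]
\centering
\caption{Two routes from Regev's theorem to the covertness of GPM.}\label{tab}
\begin{tabularx}{\linewidth}{lXX}
\toprule
Task & Earlier route & This paper\\
\midrule
Secret of known length & Hardness of binary-secret LWE~\cite{Mic} & Change of variables~\cite{ACPS}, a guess and two runs\\
Continuous errors & Smoothing~\cite[Lemma~15]{GVV} & Dropped; covered by~\eqref{eq:error}\\
Continuous samples & Smoothing~\cite[Lemma~16]{GVV} & Dropped; covered by~\eqref{eq:error}\\
Gaussian samples, uniform key & \cite[Lemmas~17--19]{GVV} & Retained: Line~\ref{ln:lift} and $Q$\\
Pancakes & Rejection from samples with Gaussian error~\cite[Lemma~4.1]{BRST} & Rejection analyzed without error, which gives the defining density\\
\bottomrule
\end{tabularx}
\end{table}

Two further devices have precedents. Choosing the modulus so large that the LWE error rarely affects the outcome is familiar from learning with rounding~\cite{BPR}. Using a second run to make a gap of unknown sign positive appears in the work of Brakerski and Goldreich~\cite{BG}.

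The earlier reductions are quantitatively stronger than ours. Bruna et al.\ obtain lattice algorithms in dimension $d$ with factor $\widetilde O(d/\beta)$. We obtain dimension $\lfloor d^{1/5}\rfloor$ and a polynomial factor that also depends on the sample size and advantage of the adversary. This does not affect the theorem of Sun and He, but the earlier reductions remain preferable for concrete security estimates.

On the leakage side, the completed square in Lemma~\ref{lem:mod} is the one behind the mixture formula of~\cite{BRST}, and Song~\cite{Song} describes pancakes as discrete Gaussians with added noise. Reducing the projection on $\bw$ modulo the spacing is also how Bogdanov et al.~\cite{BCHR} decrypt. Our set $S$ with $\tau=h/2$ is the one used in~\cite{SH}. Working modulo $\Lambda$ replaces their sums of integrals and their rescaling of a non-spherical covariance, while~\eqref{eq:unimodal} replaces their appeal to equidistribution.

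\section{Conclusion}

The separation exhibited by GPM follows from the standard LWE theorem and two short arguments. An LWE pair carries enough information to sample pancakes by rejection, and the key reduces GPM to GM with scale $\sigma\beta/\sqrt{\beta^2+\gamma^2}$. We leave open whether an equally short reduction can use a modulus that does not depend on the adversary.

\end{document}
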